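# On the Limits of Large Learning Rates for Stochastic Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the benefit of large learning rates remains when gradients are computed on mini-batches. For full-batch gradient descent stopped at a training loss $\alpha$, Beugnot, Mairal and Rudi (2022) showed that a large learning rate divides the Hilbert-norm error by the condition number $\kappa_T$, and they left stochastic variants open. We prove a lower bound for kernels with polynomially decaying spectrum. It holds along the trajectory, for arbitrary labels, and for learning rates that may be unstable and may depend on the whole past of the run. The bound is the bias–variance trade-off of an estimation problem whose noise variance is $\alpha$ and whose sample size is the batch size $b$. For small $\alpha$ and $n$ training points, it caps the gain at $\kappa_T\,b/n$, and a schedule with two learning rates attains this cap, both up to polylogarithmic factors. Even batches of size $n^{0.99}$ thus lose a polynomial part of the benefit.

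## 1. Introduction

The learning rate of a gradient method affects which solution is found, as well as how fast it is found. Two runs that reach the same training loss can have very different test errors, and the run with the larger learning rate is often the better one. This happens even for convex problems (Nakkiran, 2020), and Beugnot et al. (2022) quantified the effect for kernel methods.

Their analysis uses exact gradients, whereas large learning rates are mostly used with mini-batches. We determine how far their result extends to that case. Let $\phi$ be the feature map of a reproducing kernel Hilbert space, and let $\theta^\star$ be the minimum-norm interpolant of the data $(x_i,y_i)_{i\le n}$. We compare the *training loss* $F$ and the *Hilbert error* $R$:

$$F(\theta)=\|\theta-\theta^\star\|_T^2=\frac1n\sum_{i=1}^n(\theta(x_i)-y_i)^2,\qquad R(\theta)=\|\theta-\theta^\star\|^2,\qquad T=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i).\tag{1}$$

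Two examples explain why this comparison matters.

**Example 1 (Sobolev kernels).** On the torus $[0,1]^d$, take a translation-invariant kernel with $k(x,x)=1$ and Fourier coefficients of order $(1+|\omega|)^{-d/p}$, where $p\in(0,1)$. Periodic Matérn kernels are of this type. On a regular grid, the eigenvalues of $T$ are of order $i^{-1/p}$, so its condition number $\kappa_T$ is of order $n^{1/p}$. Points with the same training loss can differ in Hilbert error by this factor.

**Example 2 (Classification with a margin).** The Hilbert norm controls the uniform norm. Under a strong margin condition, a small Hilbert distance to the population optimum therefore gives optimal classification (Pillaud-Vivien et al., 2018). In this setting, Beugnot et al. show that a learning rate close to the stability limit improves the Hilbert error by a factor of at least $\kappa_T/34$ over a small one, when both runs stop at the same, sufficiently small, training loss.

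We keep their stopping rule and replace each gradient by an average over $b$ randomly drawn points. One might expect little change, since batches of constant size already optimize such kernel problems almost as fast as full gradients (Ma et al., 2018). Our result shows otherwise.

**Theorem 1 (Informal version of the main result).** *Let the eigenvalues of $T$ decay like $i^{-1/p}$. Let $B(\lambda)$ be the squared norm of the part of $\theta_0-\theta^\star$ carried by eigenvalues at most $\lambda$, and set*

$$\rho=\sup_{n^{-1/p}\lesssim\lambda\le1}\ \min\Big\{B(\lambda),\ \frac{\alpha}{b}\,\lambda^{-p}\Big\}.$$

*Stop stochastic gradient descent (SGD) at the first time $\tau$ with $F(\theta_\tau)\le\alpha$. Under the assumptions of Section 3, and up to polylogarithmic factors, every schedule has $R(\theta_\tau)\gtrsim\rho$ as soon as $\rho>2\alpha$, and some schedule has $R(\theta_\tau)\lesssim\alpha+\rho$. For small $\alpha$, the best possible gain over a small learning rate is*

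$$\kappa_T\,\min\{1,\ b/n\}.$$

About $\lambda^{-p}$ eigenvalues exceed $\lambda$. Hence $\rho$ is the level at which the bias of truncating at $\lambda$ meets the variance of estimating the retained coefficients from $b$ observations with noise variance $\alpha$. This variance is not caused by label noise, since the data are interpolated. It is produced by the large steps that keep the loss above $\alpha$.

**Remark (The role of the stopping rule).** SGD can reach any Hilbert error if it is run for long enough. Theorem 1 concerns the first time at which a given loss is reached, which is the comparison made by Beugnot et al.

**Summary of contributions.** The main contribution is the lower bound (Theorem 2). It covers constant rates, annealing, warm-up and feedback rules at once, and it needs no Gaussian or fourth-moment model of the features. We then show that it is sharp, using a schedule that switches between two rates on either side of the stability limit (Theorem 3). Together, these results give the batch size needed to recover the full-batch benefit.

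## 2. Related Work

**Comparisons at equal training loss.** The closest work is Beugnot et al. (2022), whose conclusion proposes studying stochastic variants. The existing results for SGD are positive. Wu et al. (2021) show that an annealed rate aligns the error with the top eigenvector when the data are nearly orthogonal. Luo et al. (2022) obtain a similar conclusion, in the coefficient parametrization, for diagonally dominant kernel matrices. In both cases one sample acts on essentially one eigendirection. For the kernels considered here, every sample acts on all scales of the spectrum, and our lower bound rules out such an alignment at small training loss unless $b$ is close to $n$.

**Mini-batch noise in least squares.** It is known that this noise scales with the loss and spreads over flat directions (see, e.g., Ziyin et al., 2022). Under power-law spectra, second-moment recursions give sharp rates for a fixed learning rate (Berthier et al., 2020; Velikanov et al., 2023). De Sa et al. (2026) compute both the parameter error and the training loss of single-sample SGD, and find that a fixed stable rate changes only the constants. Other works describe the stochastic stability threshold (Mulayoff and Michaeli, 2024; Lavie et al., 2026), or optimize schedules for the final loss (Bordelon and Mori, 2026). These are analyses of expectations or of mean-field limits. We know of no earlier lower bound on the Hilbert error at a loss-based stopping time that is uniform over adaptive schedules.

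**Controlled random walks.** Our proof borrows an idea from the trace condition of Peres, Popov and Sousi (2013). If the covariance of each increment has a trace much larger than its norm, an adapted controller cannot steer the walk towards the origin.

## 3. Main Result

In this section, we show that the steps needed to keep the training loss above $\alpha$ also put error into the directions that are slowest to learn.

### 3.1 Settings and notations

We work in the span $\mathcal H_n$ of the $\phi(x_i)$. These vectors are linearly independent and have norm at most $1$. The eigenpairs of $T$ are $(\sigma_i,e_i)$, with $1\ge\sigma_1\ge\dots\ge\sigma_n>0$ and $\kappa_T=\sigma_1/\sigma_n$. We write $P_\lambda$ for the projection on the eigenvectors with $\sigma_i\le\lambda$.

**Stochastic gradient updates.** Fix $\theta_0\in\mathcal H_n$ and let $\Delta_t=\theta_t-\theta^\star$. SGD on $F/2$ reads

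$$\Delta_{t+1}=\Delta_t-\eta_tG_t,\qquad G_t=\frac1b\sum_{j=1}^b\Delta_t(x_{t,j})\,\phi(x_{t,j}),\tag{2}$$

where the *draws* $x_{t,j}$ are independent and uniform on the training set. We abbreviate $F_t=F(\theta_t)$ and $R_t=R(\theta_t)$. For $0<\alpha<F_0$, let $\tau=\inf\{t:F_t\le\alpha\}$.

The first assumption is a two-sided capacity condition, imposed at each training point.

**Assumption 1 (Capacity).** There are $p\in(0,1)$ and $4\le A\le n$ such that, with $\lambda_0=(A/n)^{1/p}$,

$$A^{-1}\lambda^{1-p}\le\|P_\lambda\phi(x_i)\|^2\le A\lambda^{1-p}\qquad\text{for all }i\le n\text{ and }\lambda\in[\lambda_0,1].$$

The kernels of Example 1 satisfy it with constant $A$ on a grid, and with $A=O(\log n)$ on an i.i.d. sample (Appendix C). We can now define

$$B(\lambda)=\|P_\lambda\Delta_0\|^2,\qquad \rho=\sup_{\lambda_0\le\lambda\le1}\min\{B(\lambda),\ \alpha\lambda^{-p}/b\}.\tag{3}$$

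**Assumption 2 (Learning rates).** Each $\eta_t$ lies in $[0,\bar\eta]$ for some $\bar\eta\ge2$, and is chosen before the batch of step $t$ is drawn.

The bound $\bar\eta$ may exceed the stability limit $2/\sigma_1$. The rule that chooses $\eta_t$ may use $T$, $\theta^\star$, $\alpha$ and all earlier batches.

The next two assumptions are used only to show sharpness. The first quantifies two conditions of Beugnot et al.: the top eigenvalue is simple, and the initial error has a component along it.

**Assumption 3 (Top eigendirection).** $\sigma_1-\sigma_2\ge1/A$ and $\langle\Delta_0,e_1\rangle^2\ge R_0/A$.

**Assumption 4 (Regularity).** $p\le1/2$, and $B(\lambda')\le A(\lambda'/\lambda)^{1-p}B(\lambda)$ for $\lambda_0\le\lambda\le\lambda'\le1$.

For instance, all conditions on the problem hold in Example 1 on a fine grid, with $\theta_0=0$ and $\theta^\star=\phi(x_1)$, if $p\le1/2$ and the Fourier coefficient at $0$ is strictly the largest.

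### 3.2 The Main Theorems

Below, $c$ denotes a sufficiently large constant that depends only on $p$.

**Theorem 2 (Limits of large learning rates).** *Under Assumptions 1 and 2, let $M\ge1$ be an integer and $\delta\in(0,1)$. Set*

$$\ell=\log(nM)+\log\frac{R_0}{\max\{\alpha,B(\lambda_0)\}},\qquad D=\frac{cA\bar\eta\,\ell}{\delta},\qquad\Lambda=D^{\frac{10}p+\frac6{1-p}}.$$

*If $b\ge\Lambda$ and $\rho>2\alpha$, then*

$$\mathbb P\big(\tau\le M\ \text{ and }\ R(\theta_\tau)<\rho/\Lambda\big)\le\delta.$$

When $\rho\le2\alpha$, the trivial bound $R\ge F$ is already at least of order $\rho$ on the level set.

**Theorem 3 (A matching schedule).** *Under Assumptions 1 and 3, let*

$$M=\lceil cA^c\sigma_n^{-1}\log(2R_0/\alpha)\rceil,\qquad\Lambda'=cA^c\log^2(nM/\delta),$$

*and suppose $b\ge\Lambda'$. There is a schedule with values $(2\pm1/A)/\sigma_1$, satisfying Assumption 2 with $\bar\eta=3A$, such that with probability at least $1-\delta$,*

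$$\tau\le M\qquad\text{and}\qquad R(\theta_\tau)\le\Lambda'\alpha\,(1+n/b).\tag{i}$$

*If Assumption 4 also holds, there is such a schedule with*

$$\tau\le M\qquad\text{and}\qquad R(\theta_\tau)\le\Lambda'(\alpha+\rho).\tag{ii}$$

The factors $\Lambda$ and $\Lambda'$ are polylogarithmic in $n$ when $A$, $\bar\eta$ and $1/\delta$ are polylogarithmic, and $M$ and $R_0/\max\{\alpha,B(\lambda_0)\}$ are polynomial. This allows exponentially small $\alpha$, as required in the theorem of Beugnot et al.

### 3.3 Discussion

**Alignment with the top eigenvector.** At the stopping time, $\langle\Delta_\tau,e_1\rangle^2\le\alpha/\sigma_1$. For small $\alpha$, the direction $e_1$ thus carries at most a fraction of about $b/n$ of the error. In the full-batch analysis it carries almost all of it.

**Hilbert error and classification error.** The run constructed for Theorem 3 satisfies $\max_i\Delta_\tau(x_i)^2\le16A^3\alpha$. Its pointwise errors on the training set are small even when its Hilbert error is large. Theorem 2 therefore limits the Hilbert-norm argument of Example 2, but gives no lower bound on the classification error itself.

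**Scope.** We have not optimized the powers in $\Lambda$, so Theorem 2 is a statement about exponents. It needs a batch size that is at least polylogarithmic. Proposition 4 below covers every $b\ge1$ with small constants, but only in expectation. At intermediate $\alpha$, we prove sharpness only under Assumption 4.

### 3.4 Sketch of proof for the main result

**The mechanism in expectation.** The following simpler statement has a short, complete proof. It needs no bound on the learning rates or on the number of steps.

**Proposition 4.** *Let $\lambda\le1/25$ and $m=\min_i\|P_\lambda\phi(x_i)\|^2$. Suppose $m\ge2\lambda$ and $B(\lambda)\ge mR_0/(4b)$. For any deterministic nonnegative rates, if $\mathbb EF_s\ge\alpha$ for all $s<t$, then*

$$\mathbb ER_t\ge\min\Big\{\frac{B(\lambda)}2,\ \frac{m\alpha}{20\,b\lambda}\Big\}.$$

*Proof.* Let $\gamma=m/(2b)$. At a given step, let $Y=\mathbb E\|P_\lambda\Delta\|^2$ and $X=\mathbb ER-Y$ be the *slow* and *fast* errors. Let $f=\mathbb EF\ge\alpha$, and let $f_X$ be the part of $f$ due to eigenvalues above $\lambda$. Then $f_X\ge\max\{\lambda X,\ f-\lambda Y\}$.

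Given $\Delta$, the variance of $P_\lambda G$ is at least $(mF-\|P_\lambda T\Delta\|^2)/b\ge\gamma F$, and $\mathbb E\|G\|^2\le F$. After one step,

$$Y'\ge(1-2\eta\lambda)_+Y+\gamma\eta^2f,\qquad X'\le X-2\eta f_X+\eta^2f.$$

We show by induction that $Y\ge\gamma X/2$ and $\Phi:=Y-\gamma X/4\ge\min\{B(\lambda)/2,\ \gamma\alpha/(10\lambda)\}$. Both hold initially, and the first implies $Y\le2\Phi$.

If $\eta\le1/(5\lambda)$, then $Y'-\gamma X'/2\ge(1-2\eta\lambda)(Y-\gamma X/2)\ge0$. Moreover,

$$\Phi'\ge\Phi-\tfrac52\eta\lambda Y+\tfrac12\gamma\eta\alpha\ge(1-5\eta\lambda)\Phi+5\eta\lambda\,\frac{\gamma\alpha}{10\lambda}.$$

If $\eta>1/(5\lambda)$, then $\eta^2\ge1/\lambda$, so $X\le f/\lambda\le\eta^2f$. Hence $Y'\ge\gamma\eta^2f\ge\gamma X'/2$, and $\Phi'\ge Y'/2\ge\gamma\alpha/(2\lambda)$.

We conclude with $\mathbb ER\ge\Phi$. ∎

In words, the fast error dissipates unless the term $\eta^2F$ replaces it. The same term adds $\gamma\eta^2F$ to the slow error.

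**From expectations to trajectories.** An adaptive schedule could try to wait until the noise cancels the slow error. We exclude this by showing that the slow part of the noise has a covariance with trace much larger than its norm. This property may fail when the residual is localized, but it holds once $F/R$ is well above $\lambda$. If $F/R$ is not that large, most of the error already lies in fairly slow directions. A weight with two spectral thresholds handles both situations.

## 4. Comparison with Results for Full Gradients

### 4.1 The gain at small training loss

Beugnot et al. measure the distance to a population optimum $\nu^\star$. In our normalization, their condition on the model error implies $\|\theta^\star-\nu^\star\|^2\le\alpha/(4\sigma_1)$, which we now assume. Let $\theta_s$ be the output of full-batch descent with a small learning rate, stopped at loss $\alpha$. Define the gain

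$$\mathcal G=\frac{\|\theta_s-\nu^\star\|^2}{\|\theta_\tau-\nu^\star\|^2}.$$

If $\langle\Delta_0,e_n\rangle\neq0$, then $\theta_s-\theta^\star$ approaches the lowest eigenspace in direction as $\alpha\to0$. With their convention $F(\theta_s)\ge\alpha/2$, this gives $R(\theta_s)\ge\alpha/(3\sigma_n)$ for small $\alpha$.

**Corollary 5 (Gain of large learning rates with mini-batches).** *Let $\alpha\le AbB(\lambda_0)/n$.*

*(a) Under Assumptions 1 and 2, if $\Lambda\le b\le\sigma_1n/(A\Lambda)$, then with probability at least $1-\delta$, either $\tau>M$ or*

$$\mathcal G\le\frac{9A\Lambda}{\sigma_1}\ \kappa_T\,\frac bn.$$

*(b) In the setting of Theorem 3(i), if $\kappa_T\ge3$ and $R(\theta_s)\ge\alpha/(3\sigma_n)$, then with probability at least $1-\delta$,*

$$\mathcal G\ge\frac1{72\Lambda'}\ \kappa_T\min\Big\{1,\frac bn\Big\}.$$

*Proof.* The condition on $\alpha$ gives $\rho=\alpha n/(Ab)$.

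In (a), $\rho/\Lambda\ge\alpha/\sigma_1$. Theorem 2 and the triangle inequality give $\|\theta_\tau-\nu^\star\|^2\ge\rho/(4\Lambda)$. On the other hand, $R(\theta_s)\le\alpha/\sigma_n$ gives $\|\theta_s-\nu^\star\|^2\le9\alpha/(4\sigma_n)$.

In (b), the triangle inequality gives $\|\theta_s-\nu^\star\|^2\ge\alpha/(12\sigma_n)$ and $\|\theta_\tau-\nu^\star\|^2\le3\Lambda'\alpha(1+n/b)$. ∎

### 4.2 Power-law initial errors

Consider Example 1 on a grid, with $B(\lambda)\asymp\lambda^a$ on $[\lambda_0,1]$ for some $a>0$. Then

$$\rho\asymp\min\{(\alpha/b)^{a/(p+a)},\ \alpha n/b\}.$$

The lower bound applies for every $a$ and $p$. Under Assumption 3, it is attained at all levels when $p\le1/2$ and $a\le1-p$. The table gives the resulting Hilbert errors up to polylogarithmic factors. Its first row is the standard computation for gradient descent (see Velikanov and Yarotsky, 2024).

| Method | Moderate $\alpha$ | Small $\alpha$ |
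|---|---|---|
| Full batch, small rate | $\alpha^{a/(1+a)}$ | $\alpha\,n^{1/p}$ |
| Batch size $b$, best schedule | $\alpha+(\alpha/b)^{a/(p+a)}$ | $\alpha+\alpha n/b$ |
| Best point of the level set | $\alpha$ | $\alpha$ |

Small batches therefore keep part of the benefit. The batch size that is necessary and sufficient for all of it is $\min\{n,\alpha^{-p/a}\}$, up to polylogarithmic factors. This is the number of eigendirections needed to approximate $\Delta_0$ to squared error $\alpha$.

## 5. Conclusion

With exact gradients, a large learning rate holds the training loss up while the slow directions are learned. With sampled gradients, holding the loss at level $\alpha$ has the same cost as estimating those directions from $b$ observations of variance $\alpha$. This reduces the gain from $\kappa_T$ to $\kappa_T\min\{1,b/n\}$, and adapting the learning rate cannot avoid the reduction. It remains open whether a constant rate matches our feedback schedule, and how momentum changes the trade-off.

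## Overview of the appendix

- Appendix A proves the lower bound, Theorem 2.
- Appendix B constructs the schedule of Theorem 3.
- Appendix C verifies Assumption 1 for Sobolev kernels.

## A. Proof of the lower bound

### A.1 Definitions and parameters

**Lemma 6 (Pointwise bounds).** *Under Assumption 1, for every training point $x$ and all $\lambda,s>0$,*

$$\langle\phi(x),T^{-1}\phi(x)\rangle\le n,\qquad\langle\phi(x),(T+\lambda)^{-1}\phi(x)\rangle\le c_pA\lambda^{-p},\qquad\langle\phi(x),e^{-sT}\phi(x)\rangle\le As^{p-1},$$

*where $c_p$ depends only on $p$.*

*Proof.* The first bound follows from $\phi(x)\otimes\phi(x)\preceq nT$. It gives $\|P_u\phi(x)\|^2\le un\le Au^{1-p}$ for $u<\lambda_0$. The upper bound of Assumption 1 thus holds for all $u>0$. Insert it in

$$\langle\phi(x),f(T)\phi(x)\rangle=\int_0^\infty-f'(u)\,\|P_u\phi(x)\|^2\,du,$$

with $f(u)=1/(u+\lambda)$ and with $f(u)=e^{-su}$. ∎

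Fix $\lambda\in[\lambda_0,1]$ such that $\min\{B(\lambda),\alpha\lambda^{-p}/b\}\ge\rho/2>\alpha$. Then $\log(R_0/B(\lambda))\le\ell$ and $\Lambda\le b<\lambda^{-p}\le n$. Set

$$m=\frac{\lambda^{1-p}}A,\quad\gamma=\frac mb,\quad\bar\lambda=D^{10/p}\lambda,\quad\beta=\frac{\bar\lambda^p}{D^3},\quad\varepsilon=\frac1{100D},\quad z_1=\frac1{50\bar\eta^2},\quad z_2=\frac{z_1}{4\bar\eta^2}.$$

Since $\lambda\le1/\Lambda$ and $b\ge\Lambda$,

$$\bar\lambda\le\bar\lambda^{1-p}\le D^{-6},\qquad\lambda^p\le D^{-10},\qquad\gamma\bar\lambda\le\lambda,\qquad b\ge D^{16}.\tag{4}$$

All numerical comparisons below follow from (4) and the definition of $D$, with $c$ large.

We use two weights $w\in\{w_0,w_1\}$ and two offsets $r\in\{0,r_1\}$:

$$w_0=P_\lambda,\qquad w_1=P_\lambda+\gamma P_{\bar\lambda},\qquad r_1=\min\Big\{\frac{\alpha}{2\bar\lambda},\frac{B(\lambda)}\gamma\Big\}.$$

For a given pair $(w,r)$, and when the denominators are positive, define

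$$W_t=\langle\Delta_t,w\Delta_t\rangle,\qquad q_t=\frac{\langle\Delta_t,wT\Delta_t\rangle}{W_t},\qquad Q_t=\frac{F_t}{R_t+r},\qquad Z_t=\frac{W_t}{\gamma(R_t+r)}.$$

Here $q_t$ and $Q_t$ measure how fast the mean gradient decreases $W_t$ and $R_t+r$. We have $q_t\le\lambda$ for $w_0$, and $q_t\le\min\{\bar\lambda,F_t/R_t\}$ for $w_1$. The bound by $F_t/R_t$ is Chebyshev's association inequality, since $w_1$ is a nonincreasing function of $T$.

With $\psi(x)=w^{1/2}\phi(x)$, we also have

$$m\le\|\psi(x)\|^2\le2A^2m,\qquad\|wT\|\le2\lambda,\qquad\Delta_t(x)^2\le R_t,\qquad R_{t+1}\le\bar\eta^2R_t.\tag{5}$$

The last bound holds because the covariance of a batch has its spectrum in $[0,1]$.

We reveal the $Mb$ draws one at a time, and write $\mathbb E_k$ for the expectation given everything before the $k$-th draw.

**Lemma 7 (Maximal inequality).** *Let $(\xi_k)_{k\le Mb}$ be adapted, with $|\xi_k|\le1/D$. With probability at least $1-\delta/10$, on every range of consecutive indices,*

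$$\sum\xi_k\ge\sum\big(\mathbb E_k\xi_k-D\,\mathbb E_k\xi_k^2\big)-\tfrac1{10}.$$

*Proof.* Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $\exp\big(-D\sum(\xi_k-\mathbb E_k\xi_k+D\,\mathbb E_k\xi_k^2)\big)$ is a supermartingale from each starting index. Ville's inequality and a union bound give failure probability at most $Mne^{-D/10}\le\delta/10$. ∎

### A.2 The effect of one draw

**Lemma 8 (A high-dimensional increment increases the norm).** *Let $u$ be a unit vector and $U$ a random vector. For a unit vector $u'$, put $\chi_{u'}=|\langle u',U\rangle|/\|U\|$, with $0/0=0$. Suppose that, for some $\bar J\ge0$ and all unit $u'$,*

$$\|U\|\le\bar J,\qquad\mathbb E\|U\|^2\ge\beta\bar J^2,\qquad\mathbb E\chi_{u'}^2\le D^{-6}\beta,\qquad\|\mathbb EU\|\le\beta\varepsilon^2/64.$$

*Let $J=\min\{\|U\|,\varepsilon\}$ and $h=\mathbb EJ^2$. Call the outcome* bad *if $\|U\|>\varepsilon$ and $\chi_u>\varepsilon/4$. Then $\mathbb P(\text{bad})\le16D^{-6}\varepsilon^{-4}h$. Moreover, there is a function $L$ of $U$ such that*

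$$|L|\le1/D,\qquad\mathbb EL-D\,\mathbb EL^2\ge h/5,\qquad\|u+U-\mathbb EU\|^2\ge e^L\ \text{ unless the outcome is bad.}$$

*Proof.* The first two hypotheses give $h\ge\beta\min\{\bar J,\varepsilon\}^2$. Hence

$$\mathbb E[\chi_{u'}^2J^2]\le D^{-6}h\qquad\text{for every unit }u'.\tag{6}$$

Markov's inequality then bounds $\mathbb P(\text{bad})$.

We now construct $\xi$ such that $\|u+U-\mathbb EU\|^2\ge1+\xi$ off the bad event, and

$$|\xi|\le5\varepsilon,\qquad\mathbb E\xi\ge h/4,\qquad\mathbb E\xi^2\le16\varepsilon^2h.\tag{7}$$

*Case $\bar J\le\varepsilon$.* Here $J=\|U\|$. Put $X=U-\mathbb EU$ and $\xi=2\langle u,X\rangle+\|X\|^2$. By (6), $\|\mathbb EU\|^2\le D^{-6}h$, so $\mathbb E\xi\ge(1-D^{-6})h$. Since $\|X\|\le2\varepsilon$, we also have $|\xi|\le5\varepsilon$ and $\mathbb E\xi^2\le8D^{-6}h+8\varepsilon^2h$. This gives (7).

*Case $\bar J>\varepsilon$.* Here $h\ge\beta\varepsilon^2$. Let $d=\|\mathbb EU\|$, so that $d\le h/64\le\varepsilon^2/64$. Off the bad event,

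$$\|u+U\|^2\ge1-2\chi_uJ+J^2/2\ge1/4.$$

For $\|U\|\le\varepsilon$ this follows by expanding the square. For $\|U\|>\varepsilon$ it follows from $2\chi_u\|U\|\le\|U\|^2/2$. Therefore

$$\|u+U-\mathbb EU\|^2\ge(1-4d)\|u+U\|^2\ge1+\xi,\qquad\text{with }\xi=J^2/2-2\chi_uJ-8d.$$

By Cauchy–Schwarz, $\mathbb E[\chi_uJ]\le(D^{-6}\beta h)^{1/2}\le D^{-3}h/\varepsilon\le h/16$. Thus $\mathbb E\xi\ge h/4$. Also $|\xi|\le5\varepsilon$ and $\mathbb E\xi^2\le3(\varepsilon^2h/4+4D^{-6}h+64d^2)$. This gives (7).

Finally, take $L=\log(1+\xi)$. Then $|L|\le2|\xi|\le1/D$ and $L\ge\xi-\xi^2$. Hence $\mathbb EL-D\,\mathbb EL^2\ge h/4-16(1+4D)\varepsilon^2h\ge h/5$. ∎

To apply the lemma, split step $t$ into its mean and its $b$ centered increments:

$$v_{t,0}=(I-\eta_tT)w^{1/2}\Delta_t,\qquad v_{t,j}=v_{t,j-1}-\frac{\eta_t}b\big(\Delta_t(x_{t,j})\psi(x_{t,j})-Tw^{1/2}\Delta_t\big).$$

Then $v_{t,b}=w^{1/2}\Delta_{t+1}$. Call the draw $(t,j)$ *admissible* for $w$ if

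$$W_t>0,\qquad F_t\ge\bar\lambda R_t/2,\qquad\|v_{t,j-1}\|^2\ge W_t/4.$$

These conditions are determined before the draw. For an admissible draw, put $v=v_{t,j-1}$, $u=v/\|v\|$ and

$$U=-\frac{\eta_t\,\Delta_t(x_{t,j})\,\psi(x_{t,j})}{b\,\|v\|},$$

so that $v_{t,j}=\|v\|(u+U-\mathbb EU)$. Conditionally on the past, the hypotheses of Lemma 8 hold:

- Lemma 6 gives $\max_x\Delta_t(x)^2\le c_pA\bar\lambda^{-p}(F_t+\bar\lambda R_t)\le3c_pA\bar\lambda^{-p}F_t$. Take $\bar J^2=2A^2m\,\eta_t^2\max_x\Delta_t(x)^2/(b\|v\|)^2$. By (5), $\|U\|\le\bar J$ and $\mathbb E\|U\|^2\ge\bar\lambda^p\bar J^2/(6c_pA^3)\ge\beta\bar J^2$.
- By (5), $\mathbb E\chi_{u'}^2\le\|wT\|/m\le2A\lambda^p\le D^{-6}\beta$.
- By (4), $\|\mathbb EU\|\le2\bar\eta\bar\lambda/b\le\bar\lambda\le\beta D^{-3}\le\beta\varepsilon^2/64$.

This defines $h_{t,j}$, $L_{t,j}$ and the notion of a bad draw, for each weight. A draw that is not admissible has $h=L=0$ and is never called bad.

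### A.3 The effect of many steps

**Lemma 9 (A good event).** *With probability at least $1-\delta$, the following hold up to time $M$.*

1. *For both weights, $\sum L\ge\frac15\sum h-\frac1{10}$ on every range of consecutive draws.*
2. *For both offsets and all $s<t$ with $R_t+r>0$,*
$$\log\frac{R_t+r}{R_s+r}\le\frac1{10}+\sum_{k=s}^{t-1}\big(2\eta_k^2Q_k-2\eta_kQ_k\big).$$
3. *For $w_1$, if $W_t\ge z_2\gamma R_t>0$, then $W_{t+1}\ge W_t/2$.*
4. *For $w_0$, a draw is not bad if the sum of $h$ over all earlier draws is at most $10D$.*

*Proof.* Item 1 is Lemma 7 applied to $L$.

For item 2, let $\hat F=\frac1b\sum_j\Delta_t(x_{t,j})^2$. Then $\langle\Delta_t,G_t\rangle=\hat F$ and $\|G_t\|^2\le\hat F$. Hence $R_{t+1}+r\le(R_t+r)\exp(-\sum_j\xi_{t,j})$, with

$$\xi_{t,j}=\frac{(2\eta_t-\eta_t^2)\,\Delta_t(x_{t,j})^2}{b\,(R_t+r)},$$

and $\xi_{t,j}=0$ if $R_t+r=0$. We have $|\xi_{t,j}|\le\bar\eta^2/b\le1/D$. Over one batch, the conditional means sum to $(2\eta_t-\eta_t^2)Q_t$. The conditional second moments sum to at most $\bar\eta^2\eta_t^2Q_t/b\le\eta_t^2Q_t/D$. Lemma 7 gives the claim.

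For item 3, at the steps concerned set

$$\xi_{t,j}=-\frac{\eta_t\,\Delta_t(x_{t,j})\,\langle w\Delta_t,\phi(x_{t,j})\rangle}{b\,W_t},$$

and set $\xi_{t,j}=0$ elsewhere. Projecting on $w^{1/2}\Delta_t$ gives $\sqrt{W_{t+1}}\ge\sqrt{W_t}\,(1+\sum_j\xi_{t,j})$. By (5), $\xi_{t,j}^2\le2A^2\bar\eta^2/(bz_2)\le D^{-2}$. The means sum to $-\eta_tq_t\ge-1/100$. The second moments sum to at most $2\bar\eta^2\lambda/(mz_2)\le D^{-4}$. Lemma 7 gives $\sum_j\xi_{t,j}\ge-1/5$, which suffices.

These five uses of Lemma 7 fail with total probability at most $\delta/2$.

For item 4, each $h$ is determined before its draw and is at most $1$. By Lemma 8, the conditional probabilities of being bad sum, over the draws concerned, to at most $16D^{-6}\varepsilon^{-4}(10D+1)\le\delta/2$. ∎

The rest of the proof is deterministic and takes place on this event.

**Lemma 10 (Growth of the slow share).** *Fix $(w,r)$ and $s\le t\le M$. Suppose that $W_s>0$ and that, for $s\le k<t$, we have $Q_k\ge\bar\lambda/2$ and no draw of step $k$ is bad. Let $H$ be the sum of $h$ over these steps. Then*

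$$\log\frac{W_t}{W_s}\ge-\frac1{10}+\frac H5-2\sum_{k=s}^{t-1}\big(\eta_kq_k+\eta_k^2q_k^2\big).\tag{8}$$

*If in addition $Z_k<z_1$ for $s<k\le t$, then*

$$\log\frac{Z_t}{Z_s}\ge-\frac15+\frac H{10}+2\sum_{k=s}^{t-1}\eta_k(Q_k-q_k).\tag{9}$$

*Proof.* **Bound on $W$.** Consider a step $k$ with $W_k>0$ and $Q_k\ge\bar\lambda/2$. By Cauchy–Schwarz, $\|v_{k,0}\|^2\ge(1-\eta_kq_k)^2W_k$, where $\eta_kq_k\le1/100$. If the first $j$ draws are admissible and not bad, Lemma 8 and item 1 give

$$\log\frac{\|v_{k,j}\|^2}{W_k}\ge-\frac15+\frac15\sum_{i\le j}h_{k,i}.\tag{10}$$

The next draw is then admissible too. By induction, all draws of steps $s,\dots,t-1$ are admissible. Applying item 1 to this whole range, with $\log(1-u)\ge-u-u^2$, gives (8).

**Bound on $Z$.** Apply item 1 to the draws after $(k,j)$ within step $k$. With $Z_{k+1}<z_1$ and (5), this gives

$$\|v_{k,j}\|^2\le e^{1/10}W_{k+1}\le\gamma(R_k+r)/40\qquad\text{for all }0\le j\le b.$$

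For each draw of step $k$ and each possible point $x$, we deduce

$$\|U\|^2\ge\frac{40\,\eta_k^2\,\Delta_k(x)^2}{b\,(R_k+r)}.$$

The right side is at most $40\bar\eta^2/b\le\varepsilon^2$, so it also bounds $J^2$ from below. Taking expectations and summing gives $H\ge40\sum_k\eta_k^2Q_k$. Subtract item 2 from (8), and use $q_k^2\le\bar\lambda^2\le Q_k$. The quadratic terms total at most $4\sum_k\eta_k^2Q_k\le H/10$, which gives (9). ∎

### A.4 Putting the bounds together

Let $t_1$ be the first time with $\langle\Delta_t,w_1\Delta_t\rangle\ge z_1\gamma R_t$, possibly infinite. At any time when this inequality fails,

$$\|P_{\bar\lambda}\Delta_t\|^2<z_1R_t,\qquad\text{and so}\qquad F_t\ge\bar\lambda R_t/2.\tag{11}$$

**Step 1: the initial slow error survives until $t_1$.** Take $(w,r)=(w_0,0)$. For $t<t_1$ we have $Z_t<z_1$ and $Q_t\ge\bar\lambda/2$, while $q_t\le\lambda\le\bar\lambda/4$.

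We show by induction that no draw of a step $t<\min\{t_1,M\}$ is bad. Consider the draw $(t,j+1)$. Suppose that no earlier draw is bad, and let $H$ be the sum of $h$ over the earlier draws. By (9) on $[0,t]$ and by (10),

$$\log\frac{\|v_{t,j}\|^2}{R_t}\ge\log\frac{B(\lambda)}{R_0}-\frac25+\frac H{10}+\frac{\bar\lambda}2\sum_{k<t}\eta_k.$$

The definition of $v_{t,j}$ gives $\|v_{t,j}\|\le(1+\bar\eta)\sqrt{R_t}$. Therefore

$$\frac H{10}+\frac{\bar\lambda}2\sum_{k<t}\eta_k\le\ell+\frac25+2\log(1+\bar\eta)\le D.$$

By item 4 of Lemma 9, the draw is not bad, which closes the induction.

The same inequality gives $\lambda\sum_{k\le t}\eta_k\le2D\lambda/\bar\lambda+\bar\eta\lambda\le1/100$. By (8),

$$\|P_\lambda\Delta_t\|^2\ge B(\lambda)/2\qquad\text{for all }t\le\min\{t_1,M\}.\tag{12}$$

This proves the theorem when $\tau\le\min\{t_1,M\}$. From now on, suppose $t_1<\tau\le M$.

**Step 2: the slow share stays bounded below.** Take $(w,r)=(w_1,0)$. We show by induction that $W_t>0$ and $Z_t\ge z_2$ for $t_1\le t\le M$. This holds at $t_1$, by the definition of $t_1$ and by (12).

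Suppose it holds up to $t-1$. Item 3 gives $W_t>0$. In steps $t_1,\dots,t-1$, every admissible draw has $\|U\|^2\le8A^2\bar\eta^2/(bz_2)\le\varepsilon^2$, so none is bad.

If $Z_t\ge z_1$ there is nothing to prove. Otherwise, let $s-1$ be the last time before $t$ with $Z\ge z_1$. Item 3 and (5) give $Z_s\ge z_1/(2\bar\eta^2)$. On $[s,t)$ we have $Q_k\ge\bar\lambda/2$ by (11), and $Q_k\ge q_k$. Hence (9) gives $Z_t\ge e^{-1/5}Z_s\ge z_2$.

**Step 3: a loss above $\alpha$ sustains the slow error.** Take $(w,r)=(w_1,r_1)$. At time $t_1$ we have $W\ge z_1\gamma R$, and $W\ge B(\lambda)/2\ge\gamma r_1/2$ by (12). Thus $Z_{t_1}\ge z_1/2\ge z_2/2$.

Suppose $Z_k<z_2/2$ at some time $t_1\le k<\tau$. Step 2 gives $W_k\ge z_2\gamma R_k$, so $R_k<r_1$. Since $F_k>\alpha$,

$$Q_k\ge\frac\alpha{2r_1}\ge\bar\lambda\ge q_k.$$

If $Z_\tau<z_2/2$, let $s-1$ be the last time before $\tau$ with $Z\ge z_2/2$. Item 3 and (5) give $Z_s\ge z_2/(4\bar\eta^2)$. No draw after $t_1$ is bad for $w_1$, by Step 2. So (9) applies on $[s,\tau]$. In all cases,

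$$Z_\tau\ge\frac{z_2}{8\bar\eta^2}=\frac1{1600\,\bar\eta^6}.$$

Finally, $w_1\preceq2I$ and $\gamma r_1\ge\rho/(4AD^{10/p})$. Therefore

$$R_\tau\ge\frac{W_\tau}2\ge\frac{\gamma r_1}{3200\,\bar\eta^6}\ge\frac{\rho}{12800\,A\,\bar\eta^6D^{10/p}}\ge\frac\rho\Lambda.$$

This proves Theorem 2. ∎

## B. Proof of the upper bound

Here $C$ denotes quantities bounded by $c'A^{c'}$, with $c'$ depending only on $p$. The constant $c$ of Theorem 3 is chosen last. Let $\ell'=\log(nM/\delta)$, $\mu_t=\langle\Delta_t,e_1\rangle$ and $\omega=\sigma_n/(4A)$.

### B.1 The schedule

Given a deterministic sequence $V_t$, we use

$$\eta_t=\eta_+=\frac{2+1/A}{\sigma_1}\ \text{ if }\mu_t^2\le V_t,\qquad\eta_t=\eta_-=\frac{2-1/A}{\sigma_1}\ \text{ otherwise.}$$

Both rates lie in $[1,3A]$. The coordinate $\mu_t$ can be computed from the training residuals, since $\sigma_1\mu_t=\frac1n\sum_i\Delta_t(x_i)e_1(x_i)$.

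For (i), take $V_t=\mu_0^2e^{-\omega t/2}$.

For (ii), define $\lambda$ by $\alpha\lambda^{-p}/b=2\rho$. Since $\rho\ge\alpha/b$, we have $\lambda<1$. If $\lambda<\lambda_0$, then $\alpha n/b\le2A\rho$, and the schedule for (i) suffices. Otherwise (3) forces $B(\lambda)\le\rho$, and Assumption 4 gives

$$B(u)\le A\rho\big(1+(u/\lambda)^{1-p}\big)\ \text{ for all }u>0,\qquad R_0\le\frac{A\alpha}{2b\lambda}.\tag{13}$$

In this case take $V_t=\dfrac{\alpha}{\lambda(t_0+t)}$, where $t_0=\dfrac{\alpha}{\lambda\mu_0^2}\ge\dfrac{2b}A\ge8A$.

In both cases,

$$V_0=\mu_0^2,\qquad\Big(1-\frac1{8A}\Big)V_t\le V_{t+1}\le V_t.\tag{14}$$

Let $M_*$ be the first time with $4A^2V_t\le\alpha$. In case (ii), $M_*\le5A^2/\lambda$. Assumption 1 implies $\sigma_n\le\lambda_0$, so $M_*\le M$ in both cases.

### B.2 Deterministic estimates

For $i\ge2$ we have $\eta_\pm\sigma_i\le2-1/A$, so $(1-\eta_\pm\sigma_i)^2\le e^{-\sigma_i/A}$. Let $\Pi$ be any product of $k$ factors $I-\eta_\pm T$, composed with the projection on $e_1^\perp$. Then $|\Pi|\preceq e^{-kT/(2A)}$. Put $f_k=(k+1)^{p-1}e^{-\omega k}$. Lemma 6 and $\|T|\Pi|\|\le C/(k+1)$ give, for all training points $x,x'$,

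$$\begin{gathered}|\langle\Pi\phi(x),\phi(x')\rangle|\le Cf_k,\qquad\langle\phi(x),T\Pi^2\phi(x)\rangle\le\frac{Cf_k}{k+1},\\ \|\Pi\phi(x)\|^2\le Cg_k,\qquad\text{where }g_k=\min\Big\{f_k,\frac{ne^{-\omega k}}{k+1}\Big\}.\end{gathered}\tag{15}$$

**Lemma 11.** *For $s<t\le M_*$, every such product $\Pi$ of length $t$, and every training point $x$,*

$$(\Pi\Delta_0)(x)^2\le2AV_t,\qquad V_sf_{t-1-s}^2\le CV_t,\qquad\sum_{s'<t}\frac{V_{s'}f_{t-1-s'}}{t-s'}\le CV_t.$$

*Proof.* In case (i), $\|\Pi\Delta_0\|^2\le R_0e^{-t\sigma_n/A}\le AV_t$. Also $V_sf_{t-1-s}\le2V_t(t-s)^{p-1}$, which gives the other two bounds.

In case (ii), integrating (13) as in Lemma 6 gives

$$\|\Pi\Delta_0\|^2\le\langle\Delta_0,|\Pi|\Delta_0\rangle\le C\rho\big(1+(\lambda t)^{p-1}\big).\tag{16}$$

Using Cauchy–Schwarz, then $p\le1/2$ and $\lambda t\le5A^2$,

$$(\Pi\Delta_0)(x)^2\le C\rho\big(1+(\lambda t)^{p-1}\big)t^{p-1}\le\frac{C\alpha}{b\lambda t}\big(\lambda^{1-2p}(\lambda t)^p+t^{2p-1}\big)\le\frac\alpha{\lambda t}.$$

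The left side is also at most $R_0\le A\mu_0^2$. Since $V_t\ge\frac12\min\{\mu_0^2,\alpha/(\lambda t)\}$, the first bound follows.

Next, $V_s/V_t\le1+(t-s)/(s+1)\le2(t-s)$. With $p\le1/2$, this gives the second bound. For the third, the rearrangement inequality gives $\sum_{s<t}(s+1)^{-1}(t-s)^{p-1}\le\sum_{k\ge1}k^{p-2}<\infty$. ∎

### B.3 Control of the noise

Let $\Pi_{s,t}$ be the projected product associated with steps $s,\dots,t-1$. Then

$$\Delta_t=\mu_te_1+\Pi_{0,t}\Delta_0+N_t,\qquad N_t=-\sum_{s<t}\eta_s\Pi_{s+1,t}(G_s-T\Delta_s).$$

Let $t^\dagger$ be the first time with $\max_x|\Delta_t(x)|>2A\sqrt{V_t}$.

The operator $\Pi_{s+1,t}$ depends on later batches, so $N_t$ is not directly a martingale sum. However, it depends only on how many steps use $\eta_+$. Let $k_s$ count such steps among $0,\dots,s-1$. For fixed $t\le M_*$ and $0\le k\le t$, define $N_{t,k}$ as follows:

- Replace $\Pi_{s+1,t}$ by the projected product of length $t-s-1$ with $k-k_{s+1}$ factors $I-\eta_+T$.
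- Drop the term if no such product exists, or if $s\ge t^\dagger$.

Since $k_{s+1}$ is known before batch $s$, the vector $N_{t,k}$ is a sum of martingale differences, one per draw. Moreover, $N_t=N_{t,k_t}$ for $t\le t^\dagger$.

We use two standard inequalities, each valid with probability at least $1-2e^{-y}$.

- A real martingale with increments bounded by $K$ and total conditional variance at most $v$ has absolute value at most $\sqrt{2vy}+Ky$ (Freedman, 1975).
- A Hilbert-valued martingale with increments bounded by constants $K_j$ has squared norm at most $2y\sum_jK_j^2$ (Pinelis, 1994).

By (15) and Lemma 11, the real martingale $N_{t,k}(x)$ has increments at most $C\sqrt{V_t}/b$ and total conditional variance at most $CV_t/b$. We apply the first inequality to it. We apply the second to $N_{t,k}$, and to $\eta_t\langle G_t-T\Delta_t,e_1\rangle\mathbf 1_{t<t^\dagger}$. Take a union bound over $t$, $k$ and $x$, and use $b\ge\Lambda'$. With probability at least $1-\delta$, for all $t\le M_*$,

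$$\max_x|N_t(x)|\le\sqrt{V_t}\quad\text{and}\quad\|N_t\|^2\le\frac{C\ell'}b\sum_{s<t}V_sg_{t-1-s}\qquad\text{if }t\le t^\dagger,\tag{17}$$

$$|\eta_t\langle G_t-T\Delta_t,e_1\rangle|\le\frac{\sqrt{V_t}}{8A}\qquad\text{if }t<t^\dagger.\tag{18}$$

### B.4 Putting the bounds together

**Tracking.** We show by induction that, for $t\le M_*$,

$$\tfrac12\sqrt{V_t}\le|\mu_t|\le2\sqrt{V_t}\qquad\text{and}\qquad t<t^\dagger.$$

This holds at $t=0$, by Assumption 3. The mean update multiplies $|\mu_t|$ by $1+1/A$ if $|\mu_t|\le\sqrt{V_t}$, and by $1-1/A$ otherwise. With (18), in both cases $|\mu_{t+1}|/\sqrt{V_t}$ lies in $[\frac12,\,2-\frac1{4A}]$. By (14), the first claim holds at $t+1$. Then Lemma 11 and (17) give

$$|\Delta_{t+1}(x)|\le(2+\sqrt{2A}+1)\sqrt{V_{t+1}}\le2A\sqrt{V_{t+1}},$$

which is the second claim.

It follows that $V_t/(4A)\le\sigma_1\mu_t^2\le F_t\le4A^2V_t$. Hence $1\le\tau\le M_*$ and $V_\tau\le4A\alpha$. By (17),

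$$R_\tau\le C\alpha+2\|\Pi_{0,\tau}\Delta_0\|^2+\frac{C\ell'}b\sum_{s<\tau}V_sg_{\tau-1-s}.$$

**Case (i).** The middle term is at most $2AV_\tau$. The sum is at most $CV_\tau\,n\log(\tau+1)$. Thus $R_\tau\le C\ell'^2\alpha(1+n/b)$.

**Case (ii).** Suppose first that $\mu_0^2\ge8A\alpha$. Then $V_\tau\le4A\alpha$ forces $\lambda\tau\ge1/(8A)$. By (16), the middle term is at most $C\rho$. The sum is at most

$$\frac\alpha\lambda\sum_{s<\tau}\frac{(\tau-s)^{p-1}}{s+1}\le\frac{C\alpha}\lambda\,\tau^{p-1}\log(\tau+1)\le C\ell'\alpha\lambda^{-p}.$$

If instead $\mu_0^2<8A\alpha$, the middle term is at most $2R_0\le C\alpha$, and the sum is at most $C\mu_0^2\tau^p\le C\alpha\lambda^{-p}$.

Since $\alpha\lambda^{-p}/b=2\rho$, both subcases give $R_\tau\le C\ell'^2(\alpha+\rho)$. This proves Theorem 3. ∎

## C. Sobolev kernels satisfy the capacity assumption

**Regular grid.** The eigenvalues of $T$ are the sums of the Fourier coefficients over the $n$ aliasing classes. Since $d/p>d$, each is of order $(1+|\omega|)^{-d/p}$, where $\omega$ is a shortest frequency of the class. By translation symmetry, $\|P_\lambda\phi(x_i)\|^2$ does not depend on $i$. It therefore equals its average $\sum_{\sigma_j\le\lambda}\sigma_j$. This sum is of order $\lambda^{1-p}$ once $\lambda\le1$ exceeds a constant times $n^{-1/p}$. Assumption 1 holds with constant $A$.

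**Independent sample.** Let the sampling density be bounded above and below, and let $T_\infty$ be the population covariance. For the uniform density, a Fourier expansion gives

$$\langle\phi(x),(T_\infty+\lambda)^{-1}\phi(x)\rangle\asymp\lambda^{-p}\qquad\text{for all }x\text{ and }\lambda\le1.$$

The same holds for our density, because the two covariances are comparable as operators.

We use the following form of the operator Bernstein inequality (see Fischer and Steinwart, 2020). If the left side above is at most $N$ for all $x$, and $\lambda\le\|T_\infty\|$, then $n\gtrsim N\log(nN)$ implies

$$\tfrac12(T_\infty+\lambda)\preceq T+\lambda\preceq\tfrac32(T_\infty+\lambda)$$

with probability at least $1-1/n$. This comparison extends to all larger $\lambda$. Hence there are constants $c_1,c_2,c_3>0$ such that $N_i(\lambda)=\langle\phi(x_i),(T+\lambda)^{-1}\phi(x_i)\rangle$ satisfies

$$c_1\lambda^{-p}\le N_i(\lambda)\le c_2\lambda^{-p}\qquad\text{for }(c_3\log n/n)^{1/p}\le\lambda\le1.$$

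Comparing the functions of $T$ involved gives, for every $K\ge1$,

$$\frac\lambda K\Big(N_i(\lambda/K)-2N_i(\lambda)\Big)\le\|P_\lambda\phi(x_i)\|^2\le2\lambda N_i(\lambda).$$

Choose a constant $K$ with $c_1K^p\ge2c_2+1$. Both sides are then of order $\lambda^{1-p}$ for $K(c_3\log n/n)^{1/p}\le\lambda\le1$. Assumption 1 holds with $A=O(\log n)$.
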